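# The best rate of convergence under a norm criterion for conjugate gradient methods with strong Wolfe line search

Claude

*Autonomous unpublished manuscript*

**Keywords:** Unconstrained optimization; conjugate gradient methods; strong Wolfe line search; condition number; worst-case rate of convergence

## Abstract

Yousif, Mohammed, Saleh and Elbashir (2022) proved that, under standard assumptions, a conjugate gradient method converges globally if $|\beta_k|\le\mu\|g_k\|^2/\|d_{k-1}\|^2$ and the strong Wolfe parameter satisfies $\sigma<1/(4\mu)$. We ask how fast such a method can be. We count, asymptotically and in the worst case, the iterations needed to gain one digit near a nondegenerate minimizer of a $C^2$ function with Hessian condition number at most $\kappa$.

Among coefficients that are continuous, scale-invariant and orthogonally invariant functions of $g_k,g_{k-1},d_{k-1}$, the best possible count has order $\kappa/\mu$ when $8\le\mu\le\sqrt\kappa$. The lower bound holds in two variables. The upper bound is attained by an explicit coefficient, which needs $O(\kappa/\mu+\sqrt\kappa)$ iterations per digit for every $\mu\ge8$ and every strong Wolfe line search with $\sigma<1/(4\mu)$. It therefore reaches the order $\sqrt\kappa$ of linear conjugate gradients with a line search tolerance of order $\kappa^{-1/2}$. By contrast, for $25<\mu\le\kappa/200$, the OPRP and OHS methods proposed with the criterion can need order $\kappa/\sqrt\mu$ iterations, even on quadratics with exact line search.

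## 1. Introduction

Consider the problem
$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$
where $f$ is continuously differentiable, and write $g_k=\nabla f(x_k)$. A conjugate gradient (CG) method generates
$$x_{k+1}=x_k+\alpha_kd_k,\qquad k=0,1,2,\dots\tag{1.2}$$
The strong Wolfe line search, with parameters $0<\delta<\sigma<1$, accepts any $\alpha_k>0$ for which
$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\tag{1.3}$$
$$|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|.\tag{1.4}$$
The directions are
$$d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge1).\tag{1.5}$$
The classical coefficients of Hestenes and Stiefel (1952), of Fletcher and Reeves (1964), and of Polak and Ribière (1969) and Polyak (1969) are
$$\beta_k^{HS}=\frac{g_k^T(g_k-g_{k-1})}{d_{k-1}^T(g_k-g_{k-1})},\qquad\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad\beta_k^{PRP}=\frac{g_k^T(g_k-g_{k-1})}{\|g_{k-1}\|^2}.$$

Yousif et al. (2022) introduced the criterion
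$$|\beta_k|\le\mu\frac{\|g_k\|^2}{\|d_{k-1}\|^2},\qquad\mu\ge1.\tag{1.6}$$
Their Theorems 2.2 and 2.3 state that (1.6) with $\sigma<1/(4\mu)$ gives sufficient descent. It also gives $\liminf\|g_k\|=0$, provided the level set is bounded and the gradient is Lipschitz continuous near it. Their OPRP and OHS methods use $\beta_k^{PRP}$ and $\beta_k^{HS}$ when these satisfy (1.6) strictly, and use $\beta_k=0$ otherwise.

A small $\mu$ permits a loose line search but restricts the coefficient. We ask what rate of convergence remains possible for a given $\mu$. Throughout, $0<\delta<\sigma<1/(4\mu)$.

**Assumption 1.1.** The iterates form an infinite sequence converging to a stationary point $x^*$. The function $f$ is $C^2$ near $x^*$, and $\nabla^2f(x^*)$ is positive definite with condition number at most $\kappa$.

For such a run, put
$$Q=\limsup_{k\to\infty}\,\bigl(f(x_k)-f(x^*)\bigr)^{1/k},\qquad\mathcal N=\frac1{\log(1/Q)}.\tag{1.7}$$
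Thus $\mathcal N$ is the asymptotic number of iterations that divide the error by $e$. Its worst-case order for steepest descent is $\kappa$. The dimension-free bound for linear CG has order $\sqrt\kappa$, which is optimal for first-order methods in high dimension (Nemirovsky and Yudin, 1983).

Nonlinear CG does not automatically inherit this bound. Crowder and Wolfe (1972) and Powell (1976) showed that a wrong first direction destroys finite termination on quadratics. For smooth strongly convex functions, Das Gupta et al. (2023) gave examples on which PRP and FR do no better than steepest descent. Kuruzov et al. (2026) proved a lower bound of order $\kappa$ on that class for the variant that minimizes over a plane.

In the positive direction, Neumaier et al. (2024) proved linear convergence of a CG method at strong minimizers. Bounds of order $\sqrt\kappa$ have been obtained by switching to accelerated gradient steps (Karimi and Vavasis, 2021), and by restarting where $f$ is exactly quadratic (Fox et al., 2025). We know of no published bound of this order for an iteration (1.2), (1.5) that holds for all steps allowed by a fixed strong Wolfe tolerance of order $\kappa^{-1/2}$.

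Section 2 proves a lower bound of order $\kappa/\mu$ for continuous invariant coefficients satisfying (1.6). Section 3 constructs, for $\mu\ge8$, such a coefficient with $\mathcal N=O(\kappa/\mu+\sqrt\kappa)$. Section 4 compares it with OPRP and OHS.

## 2. The criterion limits the rate of convergence

Call a coefficient *regular* if $\beta_k=\mathcal B(g_k,g_{k-1},d_{k-1})$, where $\mathcal B$ is continuous, satisfies (1.6), and is unchanged when one orthogonal map or one positive scaling is applied to all three arguments. These properties are required only for nonzero triples with $g_k^Td_{k-1}=0$ and $g_{k-1}^Td_{k-1}=-\|g_{k-1}\|^2$. The function $\mathcal B$ may depend on $\mu$ and $\kappa$.

**Theorem 2.1:** *Let $\kappa>4\mu+1$. For every regular coefficient there are a function $f\in C^2(\mathbb R^2)$, with bounded level sets and Lipschitz gradient, and a run of (1.2)–(1.5) that satisfies Assumption 1.1 and has*
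$$Q=\left(\frac{\kappa-4\mu-1}{\kappa+4\mu+1}\right)^2,\qquad\mathcal N\ge\frac14\left(\frac\kappa{4\mu+1}-1\right).\tag{2.1}$$
*In this run $g_{k+1}^Td_k=0$ for every $k$.*

The factor in (2.1) is that of steepest descent at condition number $\kappa/(4\mu+1)$. As in Powell (1984), we prescribe the gradients first and construct the function afterwards.

**Proof:** Put $s=(\kappa-4\mu-1)/(\kappa+4\mu+1)$. Identify $\mathbb R^2$ with $\mathbb C$, and let $\omega_k=(-1)^ki$.

*Step 1: the gradients.* Start with $g_0=1$ and $u_0=0$. Suppose that $d_k=-(1+\omega_ku_k)g_k$ with $u_k$ real. For a number $s_{k+1}>0$, set
$$g_{k+1}=-\frac{s_{k+1}\,\omega_kd_k}{\sqrt{1+u_k^2}}.\tag{2.2}$$
Then $g_{k+1}\perp d_k$ and $\|g_{k+1}\|=s_{k+1}\|g_k\|$. By (1.5), $d_{k+1}=-(1+\omega_{k+1}u_{k+1})g_{k+1}$, where
$$u_{k+1}=\frac{\beta_{k+1}\sqrt{1+u_k^2}}{s_{k+1}}=:H(u_k,s_{k+1}).$$
By regularity, $H$ is continuous, is independent of $k$, and satisfies
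$$|H(u,t)|\le\frac{\mu t}{\sqrt{1+u^2}}.\tag{2.3}$$

Assume that $H(0,s)\ge0$; the other case is symmetric. Since $H(\cdot,s)$ is bounded, it has a smallest nonnegative fixed point $\tilde u$, and $H(u,s)\ge u$ on $[0,\tilde u]$.

If $H(u_k,s)\le\tilde u$, take $s_{k+1}=s$. Otherwise, (2.3) and continuity give $s_{k+1}\in(0,s)$ with $H(u_k,s_{k+1})=\tilde u$. Then $u_k$ converges monotonically to $\tilde u$, and $s_k=s$ with at most one exception.

With $\psi_k=\arctan u_k$, equation (2.2) gives
$$g_{k+2}=s_{k+1}s_{k+2}\,e^{\omega_k(\psi_k-\psi_{k+1})}g_k.$$
The sum $\sum|\psi_k-\psi_{k+1}|$ is finite, so $g_{2j}/s^{2j}$ has a limit $\tilde g_0\ne0$. Generate $\tilde g_k,\tilde d_k$ from $\tilde g_0$ by the same formulas, with $u_k\equiv\tilde u$ and $s_k\equiv s$. Then
$$g_k=\tilde g_k+o(s^k),\quad d_k=\tilde d_k+o(s^k),\quad\tilde g_{k+2}=s^2\tilde g_k,\quad\tilde d_{k+2}=s^2\tilde d_k.$$

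*Step 2: the Hessian.* The vectors $\tilde g_0$ and $\tilde g_1/s$ have equal length and are not parallel. Hence $e_\pm=(\tilde g_0\pm\tilde g_1/s)/2$ are orthogonal and nonzero. The coefficient along the limiting sequence is $sz$, where $z=\tilde u/\sqrt{1+\tilde u^2}$. Therefore
$$\tilde g_k=s^k\bigl(e_++(-1)^ke_-\bigr),\qquad\tilde d_k=-s^k\left(\frac{e_+}{1-z}+(-1)^k\frac{e_-}{1+z}\right).$$
Define $A$ by $Ae_\pm=(1\mp s)(1\mp z)e_\pm$, and put $q(x)=\frac12x^TAx$. The points $\tilde x_k=-\sum_{j\ge k}\tilde d_j$ satisfy
$$A\tilde x_k=\tilde g_k,\qquad\|\tilde x_k\|=s^k\|\tilde x_0\|,\qquad q(\tilde x_k)=\tfrac12\sum_{j\ge k}\|\tilde g_j\|^2.$$
By (2.3), $\tilde u^2\le|\tilde u|\sqrt{1+\tilde u^2}\le\mu$. Thus the condition number of $A$ is at most
$$\frac{1+s}{1-s}\cdot\frac{1+|z|}{1-|z|}=\frac\kappa{4\mu+1}\left(\sqrt{1+\tilde u^2}+|\tilde u|\right)^2\le\kappa.$$

*Step 3: the function.* For $k\ge k_1$, take $\alpha_k=1$ and $x_k=-\sum_{j\ge k}d_j=\tilde x_k+o(s^k)$. If $\gamma>0$ is small and $k_1$ is large, the closed balls of radius $\gamma s^k$ about these points are disjoint and miss the origin. For $k=k_1-1,\dots,0$, put $x_k=x_{k+1}-\alpha_kd_k$, with $\alpha_k$ so large that this property persists.

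Let $f_k=\frac12\sum_{j\ge k}\alpha_j\|g_j\|^2$. Choose a smooth $\chi$, supported in the unit ball and equal to $1$ near $0$, and set
$$f(x)=q(x)+\sum_k\chi\!\left(\frac{x-x_k}{\gamma s^k}\right)\Bigl[f_k-q(x_k)+(g_k-Ax_k)^T(x-x_k)\Bigr].$$
We have $f_k-q(x_k)=o(s^{2k})$ and $g_k-Ax_k=o(s^k)$. The derivatives of order $j=0,1,2$ of the $k$th summand are therefore $o(s^{(2-j)k})$. Hence $f\in C^2$, with $f(0)=0$, $\nabla f(0)=0$ and $\nabla^2f(0)=A$. Also $f=q$ outside a compact set.

Finally, $\nabla f(x_k)=g_k$ and $f(x_{k+1})=f(x_k)+\frac12\alpha_kg_k^Td_k$, so (1.3) and (1.4) hold. The run has $Q=s^2$, and $\log(1/s)\le(1-s)/s$ gives (2.1). ∎

## 3. A modified hybrid of the PRP and the FR methods

Let $\mu\ge8$ and write $t^+=\max\{t,0\}$. Define
$$s_k=\frac{\|g_k\|}{\|g_{k-1}\|},\qquad c_k=-\frac{g_k^Tg_{k-1}}{\|g_k\|\|g_{k-1}\|},\qquad h_k=\frac{1-c_k}2,\qquad r_k=\frac{\|d_k\|^2}{\mu\|g_k\|^2},$$
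and introduce the cap
$$\bar\beta_k=(1-h_k)\Bigl(s_k+\tfrac12(1-r_{k-1})^+(s_k-1)^+\Bigr).\tag{3.1}$$
The *capped hybrid* (CH) method uses
$$\beta_k^{CH}=\Bigl(1-\frac4\mu\Bigr)\min\left\{\beta_k^{FR},\ (\beta_k^{PRP})^+,\ \bar\beta_k,\ \mu\frac{\|g_k\|^2}{\|d_{k-1}\|^2}\right\}.\tag{3.2}$$
This coefficient is regular, and $\mu$ is its only parameter. The minimum of the first two terms is the classical hybrid coefficient of Touati-Ahmed and Storey (1990) and Hu and Storey (1991).

The cap has two purposes. It keeps $r_k$ below one, so that the criterion never forces a restart. On a quadratic, it also makes a certain bounded quantity increase, up to small errors, unless consecutive gradients are nearly opposite or are already shrinking. Nearly opposite gradients in turn force a large decrease of $f$. The use of bounded monotone quantities to study zigzagging goes back to Akaike (1959) and Forsythe (1968).

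Below, $C$ denotes absolute constants that may change from line to line. We write $G_k=\|g_k\|^2$ and $T_k=-g_k^Td_k$, and we consider only iterates with nonzero gradient.

### 3.1. The sufficient descent property and the global convergence

Since (3.2) satisfies (1.6), the descent and global convergence theorems of Yousif et al. (2022) apply to CH. We need more precise estimates. Put $\Psi(r)=r/(1-r)$ for $0\le r<1$.

**Lemma 3.1:** *Let the steps of CH satisfy (1.4). If*
$$|T_k-G_k|\le2\sigma G_k,\qquad r_k\le1-2/\mu\tag{3.3}$$
*hold for $k=0$, as they do when $d_0=-g_0$, then they hold for all $k$. Moreover, for $k\ge1$,*
$$\beta_k=(1-4/\mu)s_kz_k,\quad z_k=\min\Bigl\{s_k,\ (s_k+c_k)^+,\ (1-h_k)\bigl(1+\tfrac12(1-r_{k-1})(1-1/s_k)^+\bigr)\Bigr\},\tag{3.4}$$
$$\Psi(r_k)\le(1-4/\mu)\,s_k(1-h_k)\Psi(r_{k-1})+4/\mu.\tag{3.5}$$

**Proof:** Assume (3.3) for $k-1$. Write $r=r_{k-1}$, and omit the index $k$ from $s,h,z$. Since $r<1$, the last term in (3.2) exceeds $\beta_k^{FR}$. This gives (3.4). As in Al-Baali (1985),
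$$|T_k-G_k|=\beta_k|g_k^Td_{k-1}|\le\sigma G_kT_{k-1}/G_{k-1}\le2\sigma G_k.$$
The identity $\|d_k\|^2=\beta_k^2\|d_{k-1}\|^2+2T_k-G_k$ now yields
$$r_k\le(1-4/\mu)z^2r+(4/\mu)\cdot\tfrac12.\tag{3.6}$$

The function $\Psi$ is increasing and convex, with $\Psi(0)=0$ and $\Psi(1/2)=1$. We claim that $z^2r<1$ and $\Psi(z^2r)\le s(1-h)\Psi(r)$. If $s\le1$, this follows from $z^2\le s(1-h)\le1$. If $s>1$, put $y=(1-r)(1-1/s)$. Then the claim follows from
$$z^2\le(1-h)(1+y/2)^2\le\frac{1-h}{1-y},\qquad\frac r{1-y}<1,\qquad\Psi\Bigl(\frac r{1-y}\Bigr)=s\Psi(r).$$
Now (3.6) gives $r_k\le1-2/\mu$, and convexity gives (3.5). ∎

### 3.2. The rate of convergence on quadratic functions

Let $f(x)=\frac12x^TAx$ with $\kappa^{-1}I\preceq A\preceq I$. Translating the variables and multiplying $f$ by a positive constant do not affect the method, so this normalization loses nothing.

In this subsection the steps need only satisfy (1.4), and $d_0$ may be any direction satisfying (3.3). Put
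$$F_k=f(x_k),\qquad p_k=\frac{2F_k}{\kappa G_k}\in[1/\kappa,1],\qquad\Gamma_k=\kappa\log\frac{F_k}{F_{k+1}},\qquad m_k=-\frac{(g_k+d_k)^TAd_k}{G_k}.$$
For the step from $x_k$ to $x_{k+1}$, write $\alpha=\alpha_k$ and $(s,c,h,z)=(s_{k+1},c_{k+1},h_{k+1},z_{k+1})$. Also write
$$\bar s=\max\{s,1\},\qquad l=1-r_k,\qquad\zeta=(1-4/\mu)z,\qquad\tau=\tau_k=\frac{d_k^T(g_{k+1}-g_k)}{G_k}.$$
By (1.4) and (3.3), $|\tau-1|\le4\sigma\le1/\mu\le1/8$.

**Lemma 3.2:** *For $k\ge1$,*
$$0\le m_k\le\tfrac14,\qquad\alpha\ge\tfrac78,\qquad\bar s\le3\alpha,\qquad\alpha/p_k\le2\Gamma_k,\tag{3.7}$$
$$\alpha m_k=1+sc-\tau,\qquad\alpha(m_{k+1}-m_k)=(s-\zeta)(\zeta-c)+(\tau-1)(1-\zeta^2).\tag{3.8}$$
*For $k\ge0$, if $F_{k+1}\ge F_k/4$, then*
$$h\ge p_{k+1}/8,\qquad h\ge p_k/32.\tag{3.9}$$

**Proof:** We have $\beta_k^{PRP}=\tau_{k-1}\beta_k^{HS}$ and $(1-4/\mu)\tau_{k-1}\le1$. Hence $\beta_k=\theta\beta_k^{HS}$ for some $\theta\in[0,1]$. Put
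$$B=\frac{(g_k^TAd_{k-1})^2}{d_{k-1}^TAd_{k-1}}\le g_k^TAg_k\le G_k.$$
Expanding (1.5) gives
$$m_kG_k=\theta(1-\theta)B,\qquad d_k^TAd_k=g_k^TAg_k-\theta(2-\theta)B\le G_k.$$
Thus $0\le m_k\le1/4$ and $\alpha=\tau G_k/d_k^TAd_k\ge7/8$. Since $\|Ad_k\|^2\le d_k^TAd_k\le G_k$, we get $\bar s\le1+\alpha\le3\alpha$. Also, for every $k\ge0$,
$$F_k-F_{k+1}=-\tfrac\alpha2(g_k+g_{k+1})^Td_k\ge\alpha G_k/4.$$
Together with $\Gamma_k\ge\kappa(F_k-F_{k+1})/F_k$, this completes (3.7).

Substitute $\alpha Ad_k=g_{k+1}-g_k$ into the definition of $m_k$ and into $m_{k+1}G_{k+1}=-\beta_{k+1}d_k^TAd_{k+1}$. This gives
$$\alpha m_k=1+sc-\tau,\qquad\alpha m_{k+1}=\zeta(s+c-\tau\zeta),$$
which imply (3.8).

Finally, let $F_{\min}$ be the minimum of $f$ on the search line. By (1.4), $F_{k+1}-F_{\min}\le\sigma^2F_k$. So $F_{k+1}\ge F_k/4$ implies $F_{\min}\ge F_{k+1}/2$. The point $\bar x=(sx_k+x_{k+1})/(1+s)$ lies on that line, and hence
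$$\frac{F_{k+1}}\kappa\le\frac{2f(\bar x)}\kappa\le\|A\bar x\|^2=\frac{4hG_{k+1}}{(1+s)^2}\le4h\min\{G_k,G_{k+1}\}.$$
This proves (3.9). ∎

Fix from now on
$$\varepsilon=\max\{4/\mu,\ \kappa^{-1/2}\}\le1.$$
Let $k_0=1$ if $d_0=-g_0$, and $k_0=\lceil\mu\log\mu\rceil$ otherwise. The next lemma shows that $r_k$ can approach one only when the gradient is large relative to the error.

**Lemma 3.3:** *For $k\ge k_0$,*
$$(1-r_k)^{-2}\le25(1+\varepsilon/p_k).\tag{3.10}$$

**Proof:** Put $Z_k=\Psi(r_k)\sqrt{\mu p_k}$ and $\phi=F_{k+1}/F_k\le1$, so that $p_{k+1}=\phi p_k/s^2$. We have
$$(1-h)\sqrt\phi\le1-p_{k+1}/8.$$
This follows from (3.9) if $\phi\ge1/4$, and is immediate otherwise. With $\gamma=\max\{4/\mu,\ p_{k+1}/8\}$, inequality (3.5) gives
$$Z_{k+1}\le(1-4/\mu)(1-p_{k+1}/8)Z_k+4\sqrt{p_{k+1}/\mu}\le(1-\gamma)Z_k+6\gamma.$$
Hence $(Z_{k+1}-6)^+\le(1-4/\mu)(Z_k-6)^+$.

By (3.3), $Z_0\le\mu^{3/2}$, and $Z_0\le1$ if $d_0=-g_0$. In both cases $Z_k\le7$ for $k\ge k_0$. Since $(1-r_k)^{-1}=1+\Psi(r_k)$, we obtain $(1-r_k)^{-2}\le2+98/(\mu p_k)$, which implies (3.10). ∎

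Define
$$V_k=m_k/\varepsilon+35\log p_k,$$
and, for the current step, put $a=\varepsilon\alpha$ and $D=h+|\log s|$.

**Lemma 3.4:** *There is an absolute constant $C_0\ge1$ such that, for $k\ge1$,*
$$V_{k+1}-V_k\ge D-\frac{C_0a}{l\sqrt{\bar s}}-\frac{35\,\Gamma_k}\kappa.\tag{3.11}$$

**Proof:** The last two terms in the minimum (3.4) are at least $c$. Hence $z$ lies between $s$ and $c$, and
$$J:=(s-z)(z-c)\ge0.$$
Also $0\le z\le3/2$. Both $|2z-s-c|$ and $|1-z|$ are at most
$$2h+|s-1|\le2\bar sD\le6\alpha D.$$
Expanding $\zeta$ gives
$$(s-\zeta)(\zeta-c)=J+\tfrac4\mu z(2z-s-c)-\bigl(\tfrac4\mu z\bigr)^2\ge J-9aD-\tfrac94\varepsilon^2.$$
Moreover,
$$|\tau-1|\,|1-\zeta^2|\le\tfrac\varepsilon4\cdot\tfrac52\bigl(6\alpha D+\tfrac32\varepsilon\bigr)\le4aD+\varepsilon^2.$$
We now use (3.8), the identity $\log(p_{k+1}/p_k)=-2\log s-\Gamma_k/\kappa$, and the bound $\sqrt{\bar s}\le4\alpha^2$. They yield
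$$V_{k+1}-V_k\ge\frac Ja-13D-70\log s-\frac{16a}{\sqrt{\bar s}}-\frac{35\,\Gamma_k}\kappa.\tag{3.12}$$

If $\log s\le-h/4$, then $-70\log s\ge14D$, and (3.11) follows. Otherwise we claim that
$$J\ge l\sqrt{\bar s}\,D^2/20.\tag{3.13}$$

Suppose first that $s\le1$. Then $s\ge1-h/4$, $D\le5h/4$ and $z\le1-h$. Therefore
$$s-z\ge3h/4,\qquad z-c\ge\min\{s-c,\ s,\ h\}\ge3h/4,$$
which gives (3.13).

Suppose next that $s>1$, and put $y=1-1/s$. From (3.4),
$$s-z\ge h+\frac{s-1}2,\qquad z-c\ge\min\Bigl\{s-c,\ s,\ h+\frac{(1-h)ly}2\Bigr\}\ge\frac{l(h+y)}2.$$
Since $h\le1$, it follows that $J\ge\frac l4\bigl(sh^2+(s-1)^2/s\bigr)$. Also
$$\frac{s-1}{\sqrt s}=(s^{1/4}-s^{-1/4})(s^{1/4}+s^{-1/4})\ge\tfrac12s^{1/4}\log s.$$
Thus $J\ge\frac l4\sqrt s\,\bigl(h^2+\frac14\log^2s\bigr)\ge l\sqrt s\,D^2/20$, as claimed.

By (3.13) and the arithmetic–geometric mean inequality, $J/a\ge84D-Ca/(l\sqrt{\bar s})$. Substituting this and $\log s\le D$ into (3.12) proves (3.11). ∎

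Let $\Phi$ be a convex function with $\Phi'(v)=\max\{1,v\}$.

**Lemma 3.5:** *For $k\ge k_0$,*
$$\Phi(V_{k+1})-\Phi(V_k)\ge\tfrac1{64}-C\varepsilon\Gamma_k.\tag{3.14}$$

**Proof:** Put $w=\Phi'(V_k)$, $p=p_k$ and $Y=\varepsilon\Gamma_k$. Since $w\le1+m_k/\varepsilon$, Lemmas 3.2 and 3.3 give
$$w\le\frac2\varepsilon,\quad w\le1+\frac{2\bar s}a,\quad a\le2Yp,\quad l^{-2}\le25(1+3Y),\quad al^{-2}\le100Y.\tag{3.15}$$
Because $\varepsilon^2\kappa\ge1$, we have $35w\Gamma_k/\kappa\le70Y$. By convexity and Lemma 3.4, it therefore suffices to show that
$$S:=w\left(D-\frac{C_0a}{l\sqrt{\bar s}}\right)\ge\tfrac1{64}-CY.\tag{3.16}$$

If $S<0$, then $\sqrt{\bar s}\log\bar s\le C_0a/l$, and so $\sqrt{\bar s}\le2+C_0a/l$. In that case (3.15) gives
$$-S\le\frac{C_0(a+2\sqrt{\bar s})}l\le C\left(\frac1l+\frac a{l^2}\right)\le C(1+Y).$$
Thus $S\ge-C(1+Y)$ always. This proves (3.16) whenever $Y\ge Y_0:=1/(1280C_0)$.

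Now let $Y<Y_0$. Then $\log(F_k/F_{k+1})=Y/(\varepsilon\kappa)\le1$, so (3.9) gives $D\ge p/32$. By (3.15), $1/l\le10$ and
$$C_0a/l\le20C_0Yp\le p/64\le D/2.$$
Hence $S\ge wD/2$, which settles the case $D\ge1/8$.

If $D<1/8$, then $s\ge7/8$ and $c\ge3/4$, so $\alpha m_k\ge1/2$ by (3.8). Consequently,
$$w\ge V_k\ge\frac1{2a}-\frac{35}p\ge\Bigl(\frac1{4Y}-35\Bigr)\frac1p\ge\frac1p.$$
Therefore $S\ge1/64$. ∎

**Theorem 3.1:** *Let $\mu\ge8$ and $\sigma<1/(4\mu)$. In the setting of this subsection, if $N>k_0$ and $F_N>0$, then*
$$N-k_0\le C\left(\varepsilon\kappa\log\frac{F_0}{F_N}+\varepsilon^{-2}+\log\kappa\right).\tag{3.17}$$
*In particular, for $0<\eta\le1/2$, CH started with $d_0=-g_0$ reaches $F_N\le\eta F_0$ within*
$$C\left[\Bigl(\frac\kappa\mu+\sqrt\kappa\Bigr)\log\frac1\eta+\min\{\mu^2,\kappa\}\right]$$
*iterations, in every dimension and for every choice of strong Wolfe steps.*

**Proof:** For $k\ge1$ we have $-35\log\kappa\le V_k\le1/(4\varepsilon)$. On this interval $\Phi$ varies by at most $35\log\kappa+\varepsilon^{-2}$. Summing (3.14) from $k_0$ to $N-1$ gives (3.17). The second statement follows from $\log\kappa\le2\varepsilon\kappa$ and $\varepsilon^{-2}\le\min\{\mu^2,\kappa\}$. ∎

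### 3.3. The rate of convergence on general functions

Theorem 3.1 allows a wrong first direction. It can therefore be applied to the tail of a run on a nonquadratic function.

**Theorem 3.2:** *Let $\mu\ge8$ and $0<\delta<\sigma<1/(4\mu)$. Every run of CH under the strong Wolfe line search that satisfies Assumption 1.1 has*
$$\mathcal N\le C\Bigl(\frac\kappa\mu+\sqrt\kappa\Bigr),$$
*where $C$ is an absolute constant.*

**Proof:** Normalize so that $x^*=0$, $f(x^*)=0$, and $A=\nabla^2f(0)$ has largest eigenvalue one. By (3.17), for each large $N$ there is $\vartheta_N>0$ such that every $N$-step run considered in Section 3.2 has $F_N\le\vartheta_NF_0$. These numbers can be chosen so that
$$\vartheta_N^{1/N}\longrightarrow\exp\bigl(-1/(C\varepsilon\kappa)\bigr).$$

Fix $N$. We claim that $\limsup_kf(x_{k+N})/f(x_k)\le\vartheta_N$. Suppose instead that this ratio is at least some $\vartheta>\vartheta_N$ along a subsequence.

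The values $f(x_k)$ decrease. Near zero, $f(x)$ is comparable to $\|x\|^2$ and $\|\nabla f(x)\|$ is comparable to $\|x\|$. Lemma 3.1 also gives $\frac12\|g_k\|\le\|d_k\|\le\sqrt\mu\|g_k\|$. Hence, along the subsequence and for $0\le j\le N$, the vectors
$$x_{k+j}/\|x_k\|,\qquad g_{k+j}/\|x_k\|,\qquad d_{k+j}/\|x_k\|$$
have norms bounded above and away from zero. The steps $\alpha_{k+j}$ with $j<N$ are therefore bounded.

Pass to a further subsequence on which all these quantities converge. We have $\nabla f(x)=Ax+o(\|x\|)$, the coefficient (3.2) is continuous and scale-invariant, and the inequalities (1.4) and (3.3) are preserved in the limit. The limit is thus a run of the kind considered in Section 3.2, with $F_N\ge\vartheta F_0$. This contradiction proves the claim.

By the claim and monotonicity, $Q\le\vartheta_N^{1/N}$. Letting $N\to\infty$ gives $\mathcal N\le C\varepsilon\kappa$. ∎

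**Corollary 3.1:** *Let $8\le\mu\le\sqrt\kappa$ and $0<\delta<\sigma<1/(4\mu)$. Then*
$$\frac\kappa{35\mu}\le\inf_{\mathcal B}\ \sup\mathcal N\le\frac{C\kappa}\mu,$$
*where the infimum is over regular coefficients and the supremum is over runs of (1.2)–(1.5) satisfying Assumption 1.1.*

**Proof:** Here $\kappa/(4\mu+1)\ge64/33$ and $4\mu+1\le33\mu/8$, so (2.1) gives the lower bound. The upper bound follows from Theorem 3.2, because $\sqrt\kappa\le\kappa/\mu$. ∎

## 4. Comparison with the OPRP and the OHS methods

The OPRP and OHS coefficients are discontinuous, so Theorem 2.1 does not cover them. We show that they obey a stronger lower bound. The example is a two-cycle of restarted CG of the type studied by Forsythe (1968), arranged so that the criterion itself triggers each restart.

**Theorem 4.1:** *Let $25<\mu\le\kappa/200$. There are a strictly convex quadratic with condition number at most $\kappa$ and a starting point for which OPRP and OHS, with exact line search, have*
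$$\mathcal N\ge\frac\kappa{100\sqrt\mu}.$$

**Proof:** Put $n=\lceil\sqrt\mu\rceil$, so that $6\le n\le\frac65\sqrt\mu$, and let $\lambda=4/(\kappa-1)$. Set $a_1=a_{n-1}=1/(4n)$, and $a_j=1$ for all other $j\in\{0,\dots,n\}$. With $b_j=\min\{a_j,a_{j+1}\}$, define a symmetric matrix $A$ on $\mathbb R^{n+1}$ by
$$\xi^TA\xi=\lambda\|\xi\|^2+\sum_{j=0}^{n-1}b_j\left(\frac{\xi_{j+1}}{\sqrt{a_{j+1}}}-\frac{\xi_j}{\sqrt{a_j}}\right)^2.$$
Its spectrum lies in $[\lambda,\lambda+4]$, so its condition number is at most $\kappa$. It is tridiagonal with nonzero off-diagonal entries, and it commutes with reversal of the coordinates.

Define $v_0=1$ and
$$b_j(v_{j+1}-v_j)=\lambda\sum_{i\le j}a_iv_i\qquad(0\le j<n).$$
The vector $\varphi=(\sqrt{a_j}\,v_j)_j$ satisfies $(A\varphi)_j=0$ for $j<n$. The numbers $v_j$ increase, so $v_{j+1}/v_j\le1+\lambda b_j^{-1}\sum_{i\le j}a_i$. Pairing $j$ with $n-1-j$ gives
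$$\log v_n^2\le\lambda\Bigl(\sum_ia_i\Bigr)\Bigl(\sum_jb_j^{-1}\Bigr)\le17\lambda n^2<\log2.\tag{4.1}$$

Let $e_0,\dots,e_n$ be the coordinate vectors, and apply linear CG to $\frac12x^TAx$ from $x_0=A^{-1}e_0$. For $1\le j\le n$, its $j$th Krylov space is $\operatorname{span}\{e_0,\dots,e_{j-1}\}$. Hence $g_j$ is a multiple of $e_j$, and
$$\varphi^Tg_j=\varphi^Tg_0+(A\varphi)^T(x_j-x_0)=1.$$
Thus $g_j=e_j/\varphi_j$. The standard identity $d_j=-G_j\sum_{i\le j}g_i/G_i$ now gives
$$\rho_j:=\frac{\|d_j\|^2}{\|g_j\|^2}=\frac{\sum_{i\le j}a_iv_i^2}{a_jv_j^2}.$$
We have $\rho_1\le1+4n\le(n-1)^2<\mu$. For the other $j\le n-2$, we have $\rho_j\le j+1<\mu$. On the other hand, (4.1) gives
$$\rho_{n-1}\ge2n(n-2)\ge n^2\ge\mu.$$

Along this run $\beta_j^{PRP}=\beta_j^{HS}=\beta_j^{FR}$, and this coefficient is accepted exactly when $\rho_{j-1}<\mu$. Both methods therefore follow linear CG for $n$ steps and then restart with $g_n=e_n/v_n$. By the reversal symmetry, the cycle repeats indefinitely, and each cycle divides $f$ by $v_n^2$. Hence
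$$\mathcal N=\frac n{\log v_n^2}\ge\frac{\kappa-1}{68n}\ge\frac\kappa{100\sqrt\mu}.\qquad∎$$

For example, take $\mu=\sqrt\kappa$ with $\kappa$ large. Under the same criterion and the same line search conditions, CH has $\mathcal N=O(\kappa^{1/2})$, while the worst case of OPRP and OHS has order at least $\kappa^{3/4}$.

## 5. Conclusions

For regular coefficients and $8\le\mu\le\sqrt\kappa$, the best worst-case local iteration count permitted by the criterion (1.6) has order $\kappa/\mu$. The CH method attains it throughout the range $\sigma<1/(4\mu)$, and it has $\mathcal N=O(\sqrt\kappa)$ for all larger $\mu$. Enforcing the criterion by restarts, as OPRP and OHS do, loses a factor of order at least $\sqrt\mu$ when $25<\mu\le\min\{\sqrt\kappa,\kappa/200\}$.

The upper bound is asymptotic for nonquadratic functions, and its constant is large and has not been optimized. No numerical experiments were performed. Whether discontinuous coefficients, or coefficients with longer memory, can improve on $\kappa/\mu$ while satisfying (1.6) is not settled here.
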